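# Vanishing residuals without convergence for the Mann-type hybrid steepest-descent method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latif et al. proved that their Mann-type hybrid steepest-descent method for a $\xi$-strict pseudocontraction converges strongly if and only if its residual tends to zero. Their hypotheses include the coefficient condition $\gamma_n/(1-\beta_n)\ge\xi$. We show that a vanishing residual does not allow this bound to be lowered. For convergent coefficients whose limiting ratio is below $\xi$, we construct a problem in $\mathbb R^3$ with a segment of solutions. Every orbit starting off the segment has vanishing residual and clusters at every point of the segment. In infinite dimensions, for slowly varying coefficients whose ratio has upper limit below $\xi$, any bounded asymptotically regular sequence can be shadowed by an orbit with vanishing residual. A residual of order $o(\sqrt{\alpha_n})$, measured where the pseudocontraction is evaluated, restores convergence, while $O(\sqrt{\alpha_n})$ need not. For every step above $2/L$, the construction also gives an $L$-smooth convex function on the plane on which gradient descent has vanishing gradients but fails to converge from almost every starting point.

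**MSC:** 47H09; 47J20; 47J25; 90C25

**Keywords:** hybrid steepest-descent method; strict pseudocontraction; residual; cluster set; gradient descent

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the nearest point map onto $C$. For $\xi\in[0,1)$, a mapping $T:C\to C$ is a $\xi$-strict pseudocontraction when
$$\|Tx-Ty\|^2\le\|x-y\|^2+\xi\|(I-T)x-(I-T)y\|^2,\qquad x,y\in C.$$

Latif et al. [1] treat three problems together:

- the variational inequality $\langle Ax,y-x\rangle\ge0$ for all $y\in C$, with solution set $\mathrm{VI}(C,A)$;
- the mixed equilibrium problem $\Theta(x,y)+h(x,y)\ge0$ for all $y\in C$, with solution set $\mathrm{GMEP}(\Theta,h)$;
- a system of two variational inequalities, equivalent to the fixed point problem for $G=P_C(I-\nu_1F_1)P_C(I-\nu_2F_2)$.

Their method combines viscosity approximation [2] and hybrid steepest descent [3], with a vanishing parameter $\alpha_n$. It selects one point $x^*$ among the common solutions that are also fixed by $T$ and by finitely many nonexpansive mappings. Each cycle computes intermediate points $y_n,\tilde y_n$ and ends with the convex combination
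$$x_{n+1}=\beta_nx_n+\gamma_n\tilde y_n+\delta_nT\tilde y_n .$$
Under regularity assumptions on the parameters and the condition
$$\frac{\gamma_n}{1-\beta_n}\ge\xi, \tag{1.1}$$
both main theorems of [1] establish the criterion
$$x_n\to x^*\quad\Longleftrightarrow\quad\|y_n-Ty_n\|\to0. \tag{1.2}$$

Condition (1.1) requires knowledge of $\xi$, whereas the residual can be observed. Moreover, a step that is too long typically causes an oscillation, which the residual would detect. It is therefore natural to ask whether (1.2) survives without (1.1).

The range of coefficients in which such a step is averaged follows from known composition rules [4–6]. These rules do not describe orbits with vanishing residual outside that range, and neither do the counterexamples known to us. In the example of Chidume and Mutangadura [7] for Mann's iteration, the residual does not tend to zero. In those of Genel and Lindenstrauss [8] and of Bauschke and Tung [9] it does, but the space is infinite-dimensional and the orbit converges weakly. For gradient descent with a long constant step, repulsion from sharp stationary points [10] and cycles [11] have been studied. Bolte and Pauwels [12] obtained divergence on smooth convex functions in the plane for other methods, including exact line search.

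We prove the following under the standing assumptions (P1)–(P3) of Section 3.

1. Suppose that $\beta_n$ and $\gamma_n$ converge and that $\lim\gamma_n/(1-\beta_n)<\xi$. Then there is a problem in $\mathbb R^3$ with a segment of solutions for which every orbit starting off the segment has vanishing residual and has *every solution as a cluster point*. One problem serves all choices of $\{\alpha_n\}$ (Theorem 3.1).
2. Suppose instead that the increments of $\beta_n,\gamma_n$ tend to zero and that $\limsup\gamma_n/(1-\beta_n)<\xi$. Then every bounded sequence whose increments tend to zero is shadowed, in a larger Hilbert space, by an orbit with vanishing residual (Theorem 3.2).
3. If the ratio converges and $\beta_{n+1}-\beta_n\to0$, then (1.2) holds for all data exactly when the limit is at least $\xi$. In that case both sides of (1.2) are always true (Corollary 3.1).
4. Without (1.1), the condition $\|\tilde y_n-T\tilde y_n\|=o(\sqrt{\alpha_n})$ implies $x_n\to x^*$. In general $o$ cannot be replaced by $O$ (Proposition 3.1 and Corollary 3.2).

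Corollary 3.3 gives the analogue of the first result for gradient descent in the plane.

The constructions are the contribution of this paper. The convergence result is included to show that they are sharp, and its proof uses established techniques. We also borrow two ideas. That an oscillation across a valley produces a drift along it is the self-stabilization mechanism of Damian, Nichani and Lee [13]. Prescribing an orbit and then applying Kirszbraun's theorem is the method of [8]. The new device in Theorem 3.1 is a sequence of gates at decreasing amplitudes: the oscillation can shrink past a gate only after the drift has carried the orbit close to a prescribed solution.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence and $\omega_s(x_n)$ for the set of strong cluster points of $\{x_n\}$. Complex Hilbert spaces, including $\mathbb C$, are regarded as real ones.

**Definition 2.1** For $\vartheta>0$ put $\mathcal E(y,e)=\langle e,y\rangle-\vartheta\|e\|^2$. A mapping $B$ is $\vartheta$-inverse-strongly monotone ($\vartheta$-ism) if $\mathcal E(x-y,Bx-By)\ge0$ for all $x,y$ in its domain.

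Equivalently, $I-2\vartheta B$ is nonexpansive. A mapping $T$ is a $\xi$-strict pseudocontraction exactly when $I-T$ is $\vartheta$-ism with $\vartheta=(1-\xi)/2$. This is the value of $\vartheta$ unless another is specified. We shall use the open disc
$$\mathbb D=\{a\in\mathbb C:\operatorname{Re}a>\vartheta|a|^2\}.$$

**Definition 2.2** A nonexpansive mapping $U$ has *index* $\sigma\ge0$ if, on its domain,
$$\|(I-U)x-(I-U)y\|^2\le\sigma\big(\|x-y\|^2-\|Ux-Uy\|^2\big).$$

We do not require $\sigma$ to be minimal. For $\sigma>0$, the definition says that $U$ is $\frac{\sigma}{1+\sigma}$-averaged, or that $I-U$ is $\frac{1+\sigma}{2\sigma}$-ism. Indices add under composition, by the Cauchy–Schwarz inequality. Firmly nonexpansive mappings have index $1$. If $A$ is $\eta$-ism and $0<\lambda<2\eta$, then $I-\lambda A$ has index $\lambda/(2\eta-\lambda)$. If $S$ is nonexpansive and $0<\pi\le1$, then $\pi I+(1-\pi)S$ has index $(1-\pi)/\pi$.

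**Lemma 2.1** (see [14] for (a), (b) and [15] for (c))

(a) *If $S:C\to H$ is nonexpansive, $z_n\in C$, $z_n\rightharpoonup z$ and $z_n-Sz_n\to0$, then $Sz=z$.*

(b) *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$. Hence a $\vartheta$-ism mapping has a $\vartheta$-ism extension to $H$.*

(c) *Let $E_n\ge0$ and $E_{n+1}\le(1-t_n)E_n+t_nk_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\limsup k_n\le0$. Then $E_n\to0$.*

The bifunctions $\Theta,h$ are assumed to satisfy the hypotheses of [1, Lemma 2.3], as $\Theta=h=0$ do. We use only the conclusion of that lemma. For $r>0$ and $x\in H$, there is exactly one $z=T_rx\in C$ with
$$\Theta(z,y)+h(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0\qquad(y\in C).$$
Moreover, $T_r$ is firmly nonexpansive and $\operatorname{Fix}(T_r)=\mathrm{GMEP}(\Theta,h)$. If $z=T_{r'}x$, the definition gives $z=T_r\big(z+\frac r{r'}(x-z)\big)$, so
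$$\|z-T_rz\|\le\frac r{r'}\|x-z\|. \tag{2.1}$$

For $0<\beta<1$ and $\sigma\ge0$ define
$$\delta^*(\beta,\sigma)=(1-\xi)(1-\beta)\Big(1+\frac{\beta}{1-\beta+\beta\sigma}\Big). \tag{2.2}$$
This is the averagedness threshold obtained from [5, Proposition 2.5]. It enters our proofs through the following identity.

**Lemma 2.2** *Let $0<\beta<1$ and $\delta,\sigma>0$. Put $\Gamma=(1-\beta)(\beta+1/\sigma)$ and*
$$Q(d,e)=\Gamma\|d\|^2+2\beta\delta\langle d,e\rangle+\delta(1-\xi-\delta)\|e\|^2 .$$
*If $x^+=\beta x+(1-\beta)y-\delta e$, then*
$$\|x\|^2-\|x^+\|^2=(1-\beta)\Big[\|x\|^2-\|y\|^2-\frac{\|x-y\|^2}\sigma\Big]+2\delta\,\mathcal E(y,e)+Q(x-y,e). \tag{2.3}$$
*The coefficient matrix of $Q$ has determinant $\Delta=\delta(\Gamma+\beta^2)(\delta^*(\beta,\sigma)-\delta)$.*

*Proof* With $d=x-y$ we have
$$\|x^+\|^2=\beta\|x\|^2+(1-\beta)\|y\|^2-\beta(1-\beta)\|d\|^2-2\delta\langle e,y+\beta d\rangle+\delta^2\|e\|^2,$$
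which rearranges to (2.3). The determinant is $\delta[\Gamma(1-\xi)-(\Gamma+\beta^2)\delta]$, and $\Gamma(1-\xi)/(\Gamma+\beta^2)=\delta^*(\beta,\sigma)$. ∎

## 3 Main results

The scheme of [1] starts from $x_0\in C$ and reads
$$\begin{cases}
u_n=y_{n,0}=T_{r_n}x_n,\\
y_{n,i}=\beta_{n,i}S_iu_n+(1-\beta_{n,i})y_{n,i-1},\quad i=1,\dots,N,\\
y_n=P_C[\alpha_n\gamma f(y_{n,N})+(I-\alpha_n\mu F)Gy_{n,N}],\\
\tilde y_n=\Lambda_ny_n,\\
x_{n+1}=\beta_nx_n+\gamma_n\tilde y_n+\delta_nT\tilde y_n,
\end{cases}\tag{3.1}$$
where $\Lambda_n=P_C(I-\lambda_{M,n}A_M)\cdots P_C(I-\lambda_{1,n}A_1)$. The data are as in [1]:

- $T:C\to C$ is a $\xi$-strict pseudocontraction, and each $S_i:C\to C$ is nonexpansive.
- $A_k:C\to H$ is $\eta_k$-ism, $F_j:C\to H$ is $\zeta_j$-ism, and $0<\nu_j<2\zeta_j$.
- $F:C\to H$ is $\kappa$-Lipschitz and $\eta$-strongly monotone with $0<\eta\le\kappa$, and $f:C\to C$ is $l$-Lipschitz.
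- $0<\mu<2\eta/\kappa^2$ and $0\le\gamma l<\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$.
- The solution set is nonempty:
$$\Omega=\operatorname{Fix}(T)\cap\operatorname{Fix}(G)\cap\mathrm{GMEP}(\Theta,h)\cap\bigcap_i\operatorname{Fix}(S_i)\cap\bigcap_k\mathrm{VI}(C,A_k)\neq\emptyset.$$

Since $\tau\le\mu\eta$, we have $\kappa_0:=\mu\eta-\gamma l>0$. The target $x^*$ is the unique point of $\Omega$ satisfying $\langle(\gamma f-\mu F)x^*,x-x^*\rangle\le0$ for all $x\in\Omega$.

We do not assume (1.1). Our standing assumptions on the parameters, which hold in both main theorems of [1], are:

**(P1)** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

**(P2)** $\beta_n\in(0,1)$, $\gamma_n,\delta_n\ge0$, $\beta_n+\gamma_n+\delta_n=1$, $0<\liminf\beta_n\le\limsup\beta_n<1$ and $\liminf\delta_n>0$.

**(P3)** $\inf r_n>0$; each $\{\lambda_{k,n}\}$ lies in a compact subset of $(0,2\eta_k)$; and for each $i$, $\beta_{n,i}\in(0,1)$, $\limsup\beta_{n,i}<1$ and $\alpha_n/\beta_{n,i}\to0$.

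We have $y_{n,N}=W_nu_n$, where $W_n=\pi_{n,0}I+\sum_i\pi_{n,i}S_i$ is the convex combination with
$$\pi_{n,0}=\prod_j(1-\beta_{n,j}),\qquad \pi_{n,i}=\beta_{n,i}\prod_{j>i}(1-\beta_{n,j}).$$
We say that the *scheme has index* $\sigma=\sigma_1+\sigma_2$ if $GW_nT_{r_n}$ and $\Lambda_n$, as mappings on $C$, have indices $\sigma_1$ and $\sigma_2$ for all large $n$. By (P3) and the remarks after Definition 2.2, the scheme always has a finite index.

We first record when the method converges. The subsequence argument below is a familiar one; see, for example, [16, Lemma 2.2].

**Proposition 3.1** *Suppose that one of the following holds:*

(a) *the scheme has index $\sigma$ and $\limsup(\delta_n-\delta^*(\beta_n,\sigma))<0$;*

(b) *$\|\tilde y_n-T\tilde y_n\|=o(\sqrt{\alpha_n})$.*

*Then $x_n,u_n,y_n\to x^*$ and $\|y_n-Ty_n\|\to0$.*

*Proof* In case (b), let $\sigma$ be any index of the scheme. Fix $\sigma'>\sigma$, so close to $\sigma$ in case (a) that the strict inequality persists. Below, $n$ is large and $c,L$ are positive constants that may change from line to line. Put
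$$E_n=\|x_n-x^*\|^2,\quad z_n=Gy_{n,N},\quad b_n=\gamma f(y_{n,N})-\mu Fz_n,\quad e_n=\tilde y_n-T\tilde y_n,$$
$$D_n=\big(E_n-\|z_n-x^*\|^2\big)+\big(\|y_n-x^*\|^2-\|\tilde y_n-x^*\|^2\big).$$
Both terms of $D_n$ are nonnegative, and $\|b_n\|^2\le L(1+E_n)$. Since $y_n=P_C(z_n+\alpha_nb_n)$ and $z_n\in C$,
$$\|x_n-\tilde y_n\|\le\sqrt{\sigma D_n}+\alpha_n\|b_n\|,$$
$$E_n-\|\tilde y_n-x^*\|^2\ge D_n-2\alpha_n\langle b_n,z_n-x^*\rangle-\alpha_n^2\|b_n\|^2 .$$

Apply (2.3), with $\beta_n,\delta_n,\sigma'$, to $x_n-x^*$, $\tilde y_n-x^*$ and $e_n$. The square bracket is at least
$$cD_n-2\alpha_n\langle b_n,z_n-x^*\rangle-L\alpha_n^2\|b_n\|^2,$$
and $\mathcal E(\tilde y_n-x^*,e_n)\ge0$. In case (a), $Q$ is uniformly positive definite. In case (b), $Q\ge-L\|e_n\|^2$, because $\Gamma$ is bounded away from zero. In either case $Q\ge c\|e_n\|^2-o(\alpha_n)$.

With $b^*=(\gamma f-\mu F)x^*$ we also have
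$$\begin{aligned}\langle b_n,z_n-x^*\rangle&\le\gamma lE_n-\mu\eta\|z_n-x^*\|^2+\langle b^*,z_n-x^*\rangle\\&\le-\kappa_0E_n+\mu\eta D_n+\langle b^*,z_n-x^*\rangle .\end{aligned}$$
Set $\alpha_n'=(1-\beta_n)\alpha_n$. Combining these estimates and using $\alpha_n\to0$, we obtain
$$E_{n+1}\le(1-\kappa_0\alpha'_n)E_n+\alpha'_nk_n,\qquad k_n=2\langle b^*,z_n-x^*\rangle-c\,\frac{D_n+\|e_n\|^2}{\alpha_n}+o(1).$$
As $k_n\le\frac12\kappa_0E_n+L$, the sequence $\{E_n\}$ is bounded.

Suppose that $k_n$ exceeds a positive constant along a subsequence. Along it, $D_n+\|e_n\|^2=O(\alpha_n)$. We may assume that $z_n\rightharpoonup z$ and that each $\lambda_{k,n}$ converges. The number $D_n$ is the sum of the decreases of $\|\cdot-x^*\|^2$ caused by $T_{r_n}$, $W_n$, $G$ and the $M$ factors of $\Lambda_n$. These mappings have bounded indices, so each moves its argument by $o(1)$. Furthermore,
$$\pi_{n,0}\pi_{n,i}\|u_n-S_iu_n\|^2\le\|u_n-x^*\|^2-\|W_nu_n-x^*\|^2\le D_n,$$
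so $u_n-S_iu_n\to0$ by (P3).

Now apply Lemma 2.1(a) to $G$, to each $S_i$, to the limiting factors of $\Lambda_n$, to $\xi I+(1-\xi)T$ and, using (2.1), to $T_r$ for a fixed $r$. It gives $z\in\Omega$. Thus $\langle b^*,z-x^*\rangle\le0$, a contradiction.

Hence $\limsup k_n\le0$, and $x_n\to x^*$ by Lemma 2.1(c). The other assertions follow from nonexpansiveness and the continuity of $T$. ∎

All our examples for (3.1) have the following form. Let $0\in C$ and $T0=0$, and let $G$ be a linear mapping of index $\sigma>0$ with $G(C)\subset C$. Take
$$\Theta=h=0,\quad S_i=F=I,\quad A_k=F_2=f=0,\quad F_1=I-G,\quad \nu_1=\nu_2=\mu=\gamma=1 .$$
These data are admissible, since $2\zeta_1=1+1/\sigma>\nu_1$. We call this a *model problem of index $\sigma$*. Its scheme has index $\sigma$, its solution set is $\operatorname{Fix}(T)\cap\operatorname{Fix}(G)$, and $x^*=0$. With $B=I-T$, (3.1) becomes
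$$y_n=\tilde y_n=(1-\alpha_n)Gx_n,\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)y_n-\delta_nBy_n. \tag{3.2}$$

Above the threshold, the limiting step can be a rotation of $\mathbb C$ while $B$ satisfies the ism inequality strictly.

**Proposition 3.2** *Let $\sigma>0$, and let $\Pi$ be a compact set of pairs $(\beta,\delta)$ with $0<\beta<1$ and $\delta^*(\beta,\sigma)<\delta\le1-\beta$. There are $q\in\mathbb C\setminus\{1\}$ and a continuous function $a:\Pi\to\mathbb D$ such that*
$$|1-q|^2=\sigma(1-|q|^2),\qquad |\beta+(1-\beta-\delta a)q|=1,$$
*and such that $q$ and $(1-a)q$ have positive real parts.*

*Proof* Put $\theta=\sigma/(1+\sigma)$ and $k=\Gamma/(\beta\delta)$. For small $\phi>0$ let
$$q=1-\theta+\theta e^{i\phi},\qquad \hat a=\frac{1-e^{-2i\vartheta k\theta\phi}}{2\vartheta},\qquad m(a)=\beta+(1-\beta-\delta a)q .$$
Then $|1-q|^2=\sigma(1-|q|^2)$ and $\operatorname{Re}\hat a=\vartheta|\hat a|^2>0$. For $x=1$, $y=q$ and $e=\hat aq$, the first two terms on the right of (2.3) therefore vanish. Since $1-q=-i\theta\phi+O(\phi^2)$ and $\hat aq=ik\theta\phi+O(\phi^2)$,
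$$1-|m(\hat a)|^2=Q(1-q,\hat aq)=\frac{\Gamma\Delta}{(\beta\delta)^2}\,\theta^2\phi^2+O(\phi^3)$$
uniformly on $\Pi$. As $\Delta<0$ on $\Pi$, every sufficiently small $\phi$ gives $|m(\hat a)|>1$ throughout $\Pi$.

On the other hand, $|m(0)|<1$. The convex quadratic $\lambda\mapsto|m(\lambda\hat a)|^2-1$ thus has a unique positive root. This root lies in $(0,1)$ and depends continuously on $(\beta,\delta)$. Take $a=\lambda\hat a\in\mathbb D$. The last assertion holds for small $\phi$, because $q\to1$ and $a\to0$ uniformly as $\phi\to0$. ∎

We next construct the gates. Let $K$ be a separable, bounded, closed, convex subset of a real Hilbert space $X$, with $0\in K$. Choose a sequence $\{p_j\}_{j\ge1}$ in $K$ that has every point of $K$ as a cluster point. Interpolating with a fixed smooth step function gives a smooth curve $p:\mathbb R\to K$, with bounded $p'$ and $p''$, such that
$$p(t)=p_j\quad\text{for }4j-2\le t\le4j+1,\ j\ge1.$$
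The intervals $J_j=(4j-1,4j+1)$, $j\ge1$, are the *gates*. Put $\Psi=1+(\operatorname{diam}K)^2+\operatorname{diam}K\cdot\sup\|p'\|$. Choose a smooth function $\psi:\mathbb R\to(0,\Psi]$ with bounded derivative such that
$$\psi=\Psi\ \text{ off the gates},\qquad\psi\ge\tfrac1j\ \text{ on }J_j,\qquad\psi=\tfrac1j\ \text{ on }[4j-\tfrac12,4j+\tfrac12].$$
With $\rho(t)=1/(1+e^{2t})$, define
$$g(s,t)=(1-\rho(t))^2\|s-p(t)\|^2+(1-\rho(t))\langle s-p(t),p'(t)\rangle-\psi(t).$$
On $K\times\mathbb R$ the function $g$ is bounded, and $g(s,t)\le-1$ whenever $t$ lies in no gate.

For $a,b\in\mathbb C$ and $\varepsilon>0$, define $B$ on $K\times\mathbb C$ by $B(s,0)=0$ and
$$B(s,w)=\Big(\varepsilon\rho(t)\big(s-p(t)\big),\ \big(a+\varepsilon b\,g(s,t)\big)w\Big),\qquad t=-\log|w|. \tag{3.3}$$

**Proposition 3.3** *Let $\vartheta>0$ be arbitrary, $a\in\mathbb D$ and $|b|=1$. For all sufficiently small $\varepsilon$, the mapping $B$ is $\vartheta$-ism, $I-B$ maps $K\times\mathbb C$ into itself, and $\|B(s,w)\|\ge\frac12|a||w|$.*

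*Proof* The last two assertions follow from the convexity of $K$ and the boundedness of $g$. Since $\rho=|w|^2/(1+|w|^2)$, the mapping $B$ is continuous, and
$$\rho/|w|=(1-\rho)|w|\le\sqrt\rho .$$
On $K\times\mathbb R$ we have
$$\partial_t[\rho(s-p)]=O(\rho),\qquad \partial_tg=O(1),\qquad \nabla_sg=O(1-\rho).$$
Fix a point with $w\ne0$ and a direction $d=(d_1,d_2)$. Put $D_1=\sqrt\rho\,\|d_1\|$ and $D_2=|d_2|$. The derivative of $t$ in this direction has modulus at most $D_2/|w|$. Hence
$$B'd=\Big(\varepsilon\rho d_1+O(\varepsilon\sqrt\rho\,D_2),\ \ ad_2+O\big(\varepsilon(D_1+D_2)\big)\Big),$$
with constants independent of the point, the direction and $\varepsilon$.

Put $c=\operatorname{Re}a-\vartheta|a|^2>0$. It follows that, for some constant $L$ and all $\varepsilon\le1$,
$$\mathcal E(d,B'd)\ge\varepsilon D_1^2+cD_2^2-L\big(\varepsilon D_1D_2+\varepsilon D_2^2+\varepsilon^2D_1^2\big).$$
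Since $LD_1D_2\le\frac12D_1^2+\frac12L^2D_2^2$, for small $\varepsilon$ we obtain
$$\langle B'd,d\rangle\ge\vartheta\|B'd\|^2. \tag{3.4}$$

A segment $[y,x]$ in $K\times\mathbb C$ either lies in $K\times\{0\}$, where $B=0$, or meets that set at most once. In the second case, integrate (3.4) along the segment with $d=x-y$. Jensen's inequality gives $\langle Bx-By,x-y\rangle\ge\vartheta\|Bx-By\|^2$. ∎

The next proposition shows that an orbit passes every sufficiently late gate, and that it can do so only near the corresponding point $p_j$.

**Proposition 3.4** *Let $0<\varepsilon_1\le1$ and $0<\varepsilon_2\sup_{K\times\mathbb R}|g|\le\frac12$. Suppose that $s_n\in K$ and $t_n\in\mathbb R$ satisfy*
$$\begin{aligned}s_{n+1}&=s_n-\varepsilon_1\rho(t_n)\big(s_n-p(t_n)\big)+o(1),\\ t_{n+1}&=t_n-\log\big(1+\varepsilon_2g(s_n,t_n)\big)+o(1).\end{aligned} \tag{3.5}$$
*Then $t_n\to\infty$ and $\omega_s(s_n)=K$.*

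*Proof* After discarding finitely many terms, we have $|t_{n+1}-t_n|<1$ for all $n$, and $t_{n+1}\ge t_n+\varepsilon_2/2$ whenever $t_n$ lies in no gate. In particular, the sequence enters $[2,\infty)$. The interval $[4j-2,4j-1]$ meets no gate, so once the sequence enters $[4j-2,\infty)$ it stays there.

Suppose that $t_n\not\to\infty$. Then for some $j\ge1$ we have $t_n\in[4j-2,4j+2)$ for all large $n$. From any point of $[4j+1,4j+2)$ the sequence would increase until it reached $[4j+2,\infty)$. Hence $t_n\in[4j-2,4j+1)$ for all large $n$. On this interval $p=p_j$, $p'=0$ and $\psi\ge1/j$. Thus
$$\|s_{n+1}-p_j\|\le\big(1-\varepsilon_1\rho(4j+1)\big)\|s_n-p_j\|+o(1),$$
and $s_n\to p_j$. But then $\limsup g(s_n,t_n)\le-1/j$, so (3.5) forces $t_n\to\infty$, a contradiction.

For large $j$, let $n_j$ be the last index with $t_{n_j}\le4j+\frac12$. Then $n_j\to\infty$ and
$$4j-\tfrac12<t_{n_j}\le4j+\tfrac12<t_{n_j+1}.$$
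By (3.5), $\limsup_jg(s_{n_j},t_{n_j})\le0$. This says that
$$(1-\rho(t_{n_j}))^2\|s_{n_j}-p_j\|^2\le\tfrac1j+o(1).$$
Therefore $\|s_{n_j}-p_j\|\to0$, and the choice of $\{p_j\}$ finishes the proof. ∎

**Theorem 3.1** *Let $\xi,\beta\in(0,1)$, $\sigma>0$ and $\delta^*(\beta,\sigma)<\delta\le1-\beta$. Let $K\ni0$ be a separable, bounded, closed, convex subset of a real Hilbert space. There is a model problem of index $\sigma$ with $C=K\times\mathbb C$ and $\Omega=K\times\{0\}$ that has the following property.*

*For all parameters satisfying* (P1)–(P3) *with $\beta_n\to\beta$ and $\delta_n\to\delta$, and for every $x_0\in C\setminus\Omega$,*
$$\|y_n-Ty_n\|\to0,\qquad\|x_{n+1}-x_n\|\to0,\qquad\operatorname{dist}(x_n,\Omega)\to0,\qquad\omega_s(x_n)=\Omega .$$
*In particular, $K=[-1,1]$ gives a problem in $\mathbb R^3$ on which all these orbits are bounded and none converges.*

*Proof* Take $q$ and $a$ from Proposition 3.2 with $\Pi=\{(\beta,\delta)\}$. Put $m=\beta+(1-\beta-\delta a)q$ and $b=-m|q|/q$, so that $|m|=|b|=1$. Let $G(s,w)=(s,qw)$, which has index $\sigma$, and let $T=I-B$ with $B$ as in (3.3).

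Choose $\varepsilon\le1$ so small that Proposition 3.3 applies, that $\varepsilon\sup|g|\le\frac12$, and that $\operatorname{Re}[(1-a-\varepsilon bg)q]>0$ on $K\times\mathbb R$. This gives a model problem with $\Omega=K\times\{0\}$.

Write $x_n=(s_n,w_n)$. As long as $w_n\neq0$, put
$$\hat s_n=(1-\alpha_n)s_n\in K,\qquad t_n=-\log|(1-\alpha_n)qw_n|,\qquad g_n=g(\hat s_n,t_n).$$
By (3.2), $w_{n+1}=m_nw_n$, where
$$m_n=\beta_n+(1-\alpha_n)\big[\gamma_nq+\delta_n(1-a-\varepsilon bg_n)q\big].$$
Since $\operatorname{Re}m_n>0$ and $w_0\ne0$, no $w_n$ vanishes. The choice of $b$ gives
$$m_n=m(1+\varepsilon\delta|q|g_n)+o(1).$$
The first component of (3.2) is
$$s_{n+1}=s_n-(1-\beta_n)\alpha_ns_n-\varepsilon\delta_n\rho(t_n)\big(\hat s_n-p(t_n)\big).$$
Hence $(\hat s_n,t_n)$ satisfies (3.5) with $\varepsilon_1=\varepsilon\delta$ and $\varepsilon_2=\varepsilon\delta|q|$.

By Proposition 3.4, $w_n\to0$ and $\omega_s(x_n)=\Omega$. It follows that $By_n\to0$ and $x_n-y_n\to0$. Then $x_{n+1}-x_n\to0$ by (3.2). ∎

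**Remark 3.1** By (2.2), $\delta^*(\beta,\sigma)\le(1-\xi)(1-\beta)(1+1/\sigma)$. So the theorem applies, with $\sigma$ large, to all convergent coefficients with $\lim\gamma_n/(1-\beta_n)<\xi$. For example, take $\alpha_n=1/(n+2)$ and all other parameters constant. Then every hypothesis of [1, Theorem 3.1] holds except (1.1), which may fail by an arbitrarily small amount. The example even satisfies the error bound $\operatorname{dist}(x,\Omega)\le2|a|^{-1}\|x-Tx\|$. For each fixed $\sigma$, Proposition 3.1(a) shows that $\delta^*(\beta,\sigma)$ cannot be replaced by a smaller number.

In infinite dimensions the asymptotic behavior of one orbit can be prescribed, and the coefficients need not converge.

**Theorem 3.2** *Let $\xi\in(0,1)$ and $\sigma>0$. Suppose that* (P1)–(P3) *hold and that*
$$\beta_{n+1}-\beta_n\to0,\qquad\delta_{n+1}-\delta_n\to0,\qquad\liminf\big(\delta_n-\delta^*(\beta_n,\sigma)\big)>0 .$$
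*Let $\{s_n\}$ be a bounded sequence in a real Hilbert space $X$ with $\|s_{n+1}-s_n\|\to0$. Let $\varepsilon_n>0$ satisfy*
$$\varepsilon_n\to0,\qquad\varepsilon_{n+1}/\varepsilon_n\to1,\qquad\alpha_n+\|s_{n+1}-s_n\|=O(\varepsilon_n^2).$$
*Then there are a Hilbert space $H\supset X$, a model problem of index $\sigma$ with $C=H$ and $\{s_n\}\subset\Omega$, and a point $x_0\in H$ such that*
$$\|x_n-s_n\|+\|y_n-Ty_n\|=O(\varepsilon_n).$$

Such $\varepsilon_n$ always exist. One may take $\varepsilon_n^2=\frac1{n+1}\sum_{k=0}^n\sup_{i\ge k}(\alpha_i+\|s_{i+1}-s_i\|)$.

*Proof* **Step 1: a separated oscillation.** From some index $n_1$ on, the pairs $(\beta_n,\delta_n)$ lie in a set $\Pi$ as in Proposition 3.2. Take the corresponding $q$ and $a$. For $n\ge n_1$ put
$$m_n=\beta_n+\big(1-\beta_n-\delta_na(\beta_n,\delta_n)\big)q,\qquad a_n(\phi)=a(\beta_n,\delta_n)-\frac{m_n}{\delta_nq}(e^{i\phi}-1).$$
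Then $|m_n|=1$ and
$$\beta_n+\big(1-\beta_n-\delta_na_n(\phi)\big)q=m_ne^{i\phi}. \tag{3.6}$$
Choose $\phi_0>0$ so small that all values $a_n(\phi)$ with $|\phi|\le\phi_0$ lie in one compact subset of $\mathbb D$. Let $Y$ be the complex space $L^2[-\phi_0,\phi_0]$ with normalized measure. There is $c>0$ such that
$$\mathcal E(w,a_nw)\ge c\|w\|^2\qquad(w\in Y,\ n\ge n_1). \tag{3.7}$$
The functions $a_n$ are bounded in $C^1$, and $\|a_{n+1}-a_n\|_\infty\to0$ by uniform continuity on $\Pi$.

Define unit vectors in $Y$ by $\chi_{n_1}=1$ and $\chi_{n+1}=m_ne^{i\phi}\chi_n$. For $n\ne k$,
$$|\langle\chi_n,\chi_k\rangle|\le\iota:=\sup_{j\ge1}\frac{|\sin j\phi_0|}{j\phi_0}<1.$$
Put $\hat w_n=(1-\alpha_n)q\varepsilon_n\chi_n$. We claim that there is $c'>0$ such that, for all sufficiently large distinct $n,k$,
$$\mathcal E(\hat w_n-\hat w_k,\ a_n\hat w_n-a_k\hat w_k)\ge c'(\varepsilon_n^2+\varepsilon_k^2). \tag{3.8}$$

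Expand the left side. Integration by parts shows that each inner product involving both $\hat w_n$ and $\hat w_k$ is $O(\varepsilon_n\varepsilon_k/|n-k|)$. Thus (3.7) gives the claim when $|n-k|$ exceeds some fixed number. For the remaining pairs, replacing $a_k$ by $a_n$ changes the left side by $o(\varepsilon_n^2+\varepsilon_k^2)$. After this replacement it is at least
$$c\|\hat w_n-\hat w_k\|^2\ge c(1-\iota)\big(\|\hat w_n\|^2+\|\hat w_k\|^2\big).$$
This proves (3.8).

**Step 2: the orbit.** Let $H=X\oplus Y\oplus\mathbb R$ and $G(s,w,v)=(s,qw,v)$. For $v_0>0$ define
$$v_{n+1}=\big(\beta_n+\gamma_n(1-\alpha_n)\big)v_n,\qquad\hat v_n=(1-\alpha_n)v_n.$$
These numbers are positive, and $\limsup\hat v_{n+1}/\hat v_n<1$. Hence $v_n=O(\varepsilon_n)$. Also, every sufficiently large $n_0$ satisfies
$$\min_{n<n_0}\hat v_n>\sup_{k\ge n_0}\hat v_k, \tag{3.9}$$
whatever the value of $v_0$. We shall choose $n_0\ge n_1$, then a number $R>0$, and then $v_0$.

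For $n\ge n_0$ set
$$x_n=(s_n,R\varepsilon_n\chi_n,v_n),\qquad y_n=(1-\alpha_n)Gx_n,\qquad e_n=\frac{\beta_nx_n+(1-\beta_n)y_n-x_{n+1}}{\delta_n}.$$
By (3.6) and the assumptions on $\varepsilon_n$,
$$y_n=\big((1-\alpha_n)s_n,\ R\hat w_n,\ \hat v_n\big),\qquad e_n=\Big(O(\varepsilon_n^2),\ R\big(a_n\hat w_n+o(\varepsilon_n)\big),\ \hat v_n\Big). \tag{3.10}$$
The $O$ and $o$ terms do not depend on $n_0$, $R$ or $v_0$.

For $n<n_0$, use (3.2) with the linear $\vartheta$-ism mapping $B_0(s,w,v)=(0,0,v)$ in place of $B$. This step multiplies the three components by the nonzero numbers
$$1-(1-\beta_n)\alpha_n,\qquad\beta_n+(1-\beta_n)(1-\alpha_n)q,\qquad\beta_n+\gamma_n(1-\alpha_n).$$
We can therefore solve backwards from $x_{n_0}$ for $x_n$ and $y_n$. Put $e_n=B_0y_n$. The third component of $x_n$ is again $v_n$.

**Step 3: the mapping.** Consider all pairs $(y_n,e_n)$, together with the pairs $(z,0)$ for $z\in\{0\}\cup\{s_j:j\ge0\}\subset X$. Call $(y_n,e_n)$ *late* if $n\ge n_0$. We verify $\mathcal E(y-y',e-e')\ge0$ for any two pairs, using that $\mathcal E$ is a sum over the three components.

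- *Two distinct late pairs.* By (3.8) and (3.10), for $n_0$ large the second component contributes at least $\frac12c'R^2(\varepsilon_n^2+\varepsilon_k^2)$. The first contributes at least $-L(\varepsilon_n^2+\varepsilon_k^2)$, with $L$ independent of $R$ and $v_0$. The third is nonnegative. A large $R$ suffices.
- *A late pair and a pair $(z,0)$.* The same estimates apply with the terms in $\varepsilon_k$ omitted and with (3.7) in place of (3.8).
- *Two pairs that are not late.* Both lie on the graph of $B_0$.
- *Indices $n<n_0\le k$.* Once $n_0$ and $R$ are fixed, the contribution of the first two components is bounded independently of $n,k,v_0$. By (3.9), the third contribution $(1-\vartheta)(\hat v_n-\hat v_k)^2$ is at least a fixed positive multiple of $v_0^2$. A large $v_0$ suffices.

In particular, $y=y'$ implies $e=e'$. So the pairs form the graph of a $\vartheta$-ism mapping, which extends to a $\vartheta$-ism mapping $B:H\to H$ by Lemma 2.1(b).

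Put $T=I-B$. Then $0$ and all $s_j$ belong to $\Omega$, and $\{x_n\}$ satisfies (3.2) for every $n\ge0$. The required estimates follow from the definition of $x_n$ and (3.10). ∎

**Corollary 3.1** *Fix $\xi\in(0,1)$, the constants $\eta_k$, and parameters satisfying* (P1)–(P3)*. Suppose that $\beta_{n+1}-\beta_n\to0$ and $\gamma_n/(1-\beta_n)\to\bar\gamma$. The following are equivalent:*

(i) *$\bar\gamma\ge\xi$.*

(ii) *For all Hilbert spaces, data and starting points, $x_n\to x^*$.*

(iii) *For all Hilbert spaces, data and starting points, $\|y_n-Ty_n\|\to0$ implies $x_n\to x^*$.*

(iv) *For all Hilbert spaces and data, every bounded orbit with $\|y_n-Ty_n\|\to0$ converges weakly.*

*Proof* We have $\delta_n=(1-\beta_n)(1-\bar\gamma)+o(1)$. If (i) holds, (2.2) shows that the inequality in Proposition 3.1(a) holds for every finite $\sigma$. This gives (ii). Clearly (ii) implies (iii), and (iii) implies (iv).

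If $\bar\gamma<\xi$, Theorem 3.2 applies for large $\sigma$. With $X=\mathbb R$ and $s_n=\sin\big(\sum_{k<n}\alpha_k\big)$, which diverges by (P1), it contradicts (iv). ∎

**Corollary 3.2** *Let the parameters be as in Theorem 3.2, with $\alpha_{n+1}/\alpha_n\to1$. In an infinite-dimensional space, there is a model problem with a bounded orbit that does not converge weakly although*
$$\|\tilde y_n-T\tilde y_n\|=O(\sqrt{\alpha_n}).$$
*There is also a model problem with an orbit that obeys the same estimate and converges strongly to a point of $\Omega\setminus\{x^*\}$.*

*Proof* Apply Theorem 3.2 with $X=\mathbb R$ and $\varepsilon_n=\sqrt{\alpha_n}$. Take $s_n=\sin\big(\sum_{k<n}\alpha_k\big)$ for the first assertion and $s_n\equiv1$ for the second. ∎

Finally we turn to gradient descent. Let $\varphi$ be a convex function on $\mathbb R^d$ that has a minimizer and an $L$-Lipschitz gradient. For $0<\lambda\le2/L$ the mapping $I-\lambda\nabla\varphi$ is nonexpansive, so every orbit with $\nabla\varphi(x_n)\to0$ converges. This implication fails for every longer step.

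**Corollary 3.3** *Let $L>0$ and $\lambda>2/L$. There is a convex function $\varphi:\mathbb R^2\to\mathbb R$ with $L$-Lipschitz gradient and $\operatorname{argmin}\varphi=[-1,1]\times\{0\}$ such that, for every $x_0\notin\mathbb R\times\{0\}$, the iteration $x_{n+1}=x_n-\lambda\nabla\varphi(x_n)$ is bounded and satisfies*
$$\nabla\varphi(x_n)\to0,\qquad\omega_s(x_n)=\operatorname{argmin}\varphi .$$

*Proof* Use the gate construction with $K=[-1,1]$. Let $\chi$ be a smooth function that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. With $t=-\log|w|$, define
$$\varphi(s,w)=\frac{w^2}\lambda+\frac{\operatorname{dist}(s,K)^2}{2\lambda}+\varepsilon\Big[\tfrac12\chi(s)\rho(t)(s-p(t))^2-\int_0^{|w|}r\,\psi(-\log r)\,dr\Big],$$
where the bracket is $0$ for $w=0$. The derivative estimates in the proof of Proposition 3.3 remain valid for $|s|\le3$, with different constants. They show that the bracket is $C^1$, has gradient $O(|w|)$, and has bounded second derivatives for $w\ne0$.

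On the strip $K\times\mathbb R$, the identities $\rho'=-2\rho(1-\rho)$ and $\rho=(1-\rho)w^2$ show that $\nabla\varphi$ is the mapping (3.3) with $a=2/\lambda$ and $b=1$. Take $\vartheta=1/L$, so that $a\in\mathbb D$. For small $\varepsilon$, (3.4) places the eigenvalues of the Hessian in $[0,L]$ when $|s|<1$ and $w\ne0$.

When $|s|>1$ and $w\ne0$, the Hessian is $\operatorname{diag}(1/\lambda,2/\lambda)+O(\varepsilon)$, with the same conclusion. Since $\nabla\varphi$ is continuous, $\varphi$ is convex with $L$-Lipschitz gradient. We also have $\partial_w\varphi=(2/\lambda+O(\varepsilon))w$, so the critical set is $K\times\{0\}$.

A gradient step sends $(s,w)$ to
$$\big(P_Ks+O(\varepsilon),\ -(1+O(\varepsilon))w\big).$$
Thus, for small $\varepsilon$, the iterates $x_n=(s_n,w_n)$ satisfy $w_n\ne0$ for all $n$ and $|s_1|\le2$. For $|s|\le2$, the new first coordinate is $P_Ks-\lambda\varepsilon\rho(t)(s-p(t))$, which lies in $K$ when $\lambda\varepsilon\le\frac12$.

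Hence the orbit stays in the strip from $n=2$ on. There $(s_n,-\log|w_n|)$ satisfies (3.5) with $\varepsilon_1=\varepsilon_2=\lambda\varepsilon$ and no error terms. For small $\varepsilon$, Proposition 3.4 gives $w_n\to0$ and $\omega_s(s_n)=K$, which proves the assertions. ∎

**Remark 3.2** Hypotheses (H5) and (H6) of [1] imply the two increment conditions in Theorem 3.2. The summable alternative in (H6) implies that $\gamma_n/(1-\beta_n)$ converges, so Corollary 3.1 settles that case completely. The other alternative allows
$$\liminf\frac{\gamma_n}{1-\beta_n}<\xi\le\limsup\frac{\gamma_n}{1-\beta_n},$$
and we do not decide whether (1.2) holds for all data with such a sequence. The mappings in Theorem 3.1 and Corollary 3.3 are Lipschitz; we make no claim for data that are smooth everywhere.

## References

1. Latif, A, et al.: Mann-type hybrid steepest-descent method for three nonlinear problems. J. Inequal. Appl. **2015**, 282 (2015)
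2. Moudafi, A: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46–55 (2000)
3. Yamada, I: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473–504. North-Holland, Amsterdam (2001)
4. Combettes, PL, Yamada, I: Compositions and convex combinations of averaged nonexpansive operators. J. Math. Anal. Appl. **425**, 55–70 (2015)
5. Bartz, S, Dao, MN, Phan, HM: Conical averagedness and convergence analysis of fixed point algorithms. arXiv:1910.14185
6. Cegielski, A: Strict pseudocontractions and demicontractions, their properties and applications. arXiv:2307.07337
7. Chidume, CE, Mutangadura, SA: An example on the Mann iteration method for Lipschitz pseudocontractions. Proc. Am. Math. Soc. **129**, 2359–2363 (2001)
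8. Genel, A, Lindenstrauss, J: An example concerning fixed points. Isr. J. Math. **22**, 81–86 (1975)
9. Bauschke, HH, Tung, TT: Cesàro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491
10. Ahn, K, Zhang, J, Sra, S: Understanding the unstable convergence of gradient descent. arXiv:2204.01050
11. Meng, SY, Orvieto, A, Cao, DY, De Sa, C: Gradient descent on logistic regression with non-separable data and large step sizes. arXiv:2406.05033
12. Bolte, J, Pauwels, E: Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999
13. Damian, A, Nichani, E, Lee, JD: Self-stabilization: the implicit bias of gradient descent at the edge of stability. arXiv:2209.15594
14. Goebel, K, Kirk, WA: Topics in Metric Fixed Point Theory. Cambridge University Press, Cambridge (1990)
15. Xu, HK: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240–256 (2002)
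16. Sulaver, E: Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. arXiv:2612.09454
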